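# One-Clock Robust Priced Timed Games with Proportional Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust priced timed game, a controller tries to reach a target cheaply against an opponent who can perturb its delays. The perturbation is traditionally bounded by a constant $\delta$. Guha, Krishna, Manasa and Trivedi solved these games for one clock, fixed $\delta$ and no negative cycles. One of their tools was the *fractional reset*, which erases only the integral part of the clock. We ask what happens when a delay $t$ can instead be perturbed by up to $\delta t$, where $0<\delta<1$. Our games are turn-based, with one bounded clock, urgent locations, piecewise affine target costs, and integer prices of either sign on locations only.

The answer depends on the resets. With ordinary resets, the optimal cost is a computable, piecewise rational function of $\delta$, and the existence of a strategy meeting a cost bound is decidable. Negative cycles are allowed. With fractional resets, the existence of such a strategy is undecidable for every fixed rational $\delta$. Comparing the optimal cost with a bound is then undecidable for every fixed rational $\delta>1/3$.

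## 1 Introduction

Priced timed games model the synthesis of cost-optimal controllers for real-time systems. Two players move a token through a timed automaton, and time spent in a location is charged at the price of that location. Optimal costs are computable with one clock, for non-negative prices [4] and even for arbitrary ones [10]. Comparing the optimal cost with a bound is undecidable with two clocks [9].

A physical controller cannot realize a delay exactly. Bouyer, Markey and Sankur [5] therefore let the opponent change each delay by up to $\delta$. Under their *excess* semantics guards are checked before the perturbation, and under their *conservative* semantics they are checked after it. Guha, Krishna, Manasa and Trivedi [8] sharpened the undecidability results of [5]. They also gave an algorithm for one clock under the excess semantics, assuming a fixed $\delta$ and no negative cycles. Their algorithm uses fractional resets to carry a perturbation across an integer boundary. More recently, the robust value problem, in which the perturbation bound is not fixed, was shown decidable for divergent games [11] and for one-clock games [2].

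In these works the error bound does not depend on the delay. However, a timer that runs slightly fast or slow makes an error proportional to the delay it measures. Errors of this kind are classical for unpriced timed automata [1, 7, 12], but we know of no study of optimal costs under them. So we ask: *do the one-clock games of [8] remain solvable when the perturbation is proportional to the delay?*

The algorithms of [4, 8] do not carry over. They rely on the controller needing only one visit to its cheapest location. With proportional errors short delays are more accurate, and every further visit may help (Example 3).

We show that the games are nevertheless solvable when all resets are ordinary. The solution needs no assumption on cycles and treats all $\delta$ at once. In particular, it gives the limit of the optimal cost as $\delta\to0$. The key step is a bound on the number of affine pieces of the optimal cost that is independent of $\delta$ and of all prices.

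In contrast, fractional resets make the games undecidable once they may be used on cycles. In [8] they only keep track of the integral part of a bounded clock. On cycles they model a periodic clock, such as the time of day.

## 2 Preliminaries

**Definition 1 (One-clock RPTG).** A one-clock *robust priced timed game* consists of:

- finite disjoint sets of *controller*, *perturbator* and *target* locations, where some non-target locations are *urgent*;
- a price $\eta(\ell)\in\mathbb Z$ for each non-target location $\ell$;
- an integer $M\ge1$ and finitely many transitions $e=(\ell,g,r,\ell')$ leaving non-target locations;
- a piecewise affine cost function $f_\ell:[0,2M]\to\mathbb R$ with rational data for each target $\ell$.

The guard $g\subseteq[0,M]$ is a nonempty interval with integer endpoints. The update $r$ is the identity (no reset), the *ordinary reset* $z\mapsto0$, or the *fractional reset* $z\mapsto z-\lfloor z\rfloor$.

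A *line* is an affine function or one of the constants $\pm\infty$. Given $\delta$, a function is *$n$-simple* on an interval if deleting at most $n$ points leaves intervals on each of which it is a line. We require the finite lines to have slopes in the field $\mathbb Q(\delta)$.

We use two standard forms of quantifier elimination.

- **Tarski.** From a first-order formula over $(\mathbb R,+,\cdot,<)$ with rational coefficients, one can compute an equivalent Boolean combination of polynomial inequalities over $\mathbb Q$. We call the sets so defined *semialgebraic*.
- **Fourier–Motzkin.** Suppose that the atoms of a formula are linear inequalities, with coefficients in $\mathbb Q(\delta)$ and real constant terms. Then the formula is equivalent to a Boolean combination of such inequalities. Their number is computably bounded in the length of the formula, counting each number as one symbol. If all constant terms lie in $\mathbb Q(\delta)$, they remain there.

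Consequently, a fixed expression built from $n$-simple functions by sums, $\mathbb Q(\delta)$-linear substitutions, and infima and suprema over linear constraints defines an $n'$-simple function. The number $n'$ is computable from $n$ alone.

## 3 Robust Semantics

**Definition 2 (Proportional excess semantics).** Let $0<\delta<1$. A state is a pair $(\ell,x)$ with $x\in[0,2M]$. The owner of $\ell$ chooses a *move*, which consists of a transition $(\ell,g,r,\ell')$ and a value $y\in g$ with $y\ge x$. If $\ell$ is urgent, then $y=x$.

The *window* of a perturbator move is $\{y\}$. The window of a controller move is
$$W(x,y)=[\,y-\delta(y-x),\ y+\delta(y-x)\,].$$
The perturbator picks $z$ in the window, the cost $\eta(\ell)(z-x)$ is paid, and the next state is $(\ell',r(z))$.

A play that reaches a target state $(\ell,x)$ stops and pays $f_\ell(x)$ in addition. Infinite plays and deadlocked plays cost $+\infty$.

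The controller *guarantees* $c\in\mathbb R$ from a state if it has a strategy, possibly with memory, all of whose plays cost at most $c$. The optimal cost $\mathrm{OptCost}^\delta(\ell,x)$, abbreviated $V_\ell(x)$, is the infimum of these $c$.

Given $\ell$ and a rational $K$, the *strategy problem* asks whether the controller guarantees $K$ from $(\ell,0)$. The *value problem* asks whether $V_\ell(0)\le K$.

**Example 3.** Take a controller location of price $0$, with a self-loop and a transition to a target of cost $|x-1|$. Both guards are $[0,2]$. Balancing the two ends of the window shows that the best cost from $x<1$ within $n$ moves is $s_n(1-x)$, where
$$s_0=1,\qquad s_{n+1}=\frac{2\delta s_n}{(1-\delta)s_n+1+\delta}.$$
Thus the optimal cost is $0$, but approaching it requires unboundedly many visits.

We need the usual fixed-point description of optimal costs (compare [10, Theorem 2.4]). For a family $X=(X_\ell)$ of extended-real functions and a transition $e=(\ell,g,r,\ell')$, put
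$$X_e(x)=\operatorname*{opt}_{y}\ \sup_{z}\ \bigl[\eta(\ell)(z-x)+X_{\ell'}(r(z))\bigr].$$
Here $y$ ranges over the moves along $e$, and $z$ ranges over the window. The operator $\operatorname{opt}$ is $\inf$ for the controller and $\sup$ for the perturbator. Let $F(X)_\ell(x)$ be the minimum, respectively maximum, of $X_e(x)$ over the transitions leaving $\ell$. At a deadlock it is $+\infty$, and at a target it is $f_\ell(x)$.

We also use triples $(\ell,x,c)$, where $c\in\mathbb R$ is a budget. The *outcomes* of a move are the triples $(\ell',r(z),c-\eta(\ell)(z-x))$ with $z$ in its window. A set $Y$ of triples is a *trap* if:

- its target triples satisfy $c<f_\ell(x)$;
- from its controller triples, every move has an outcome in $Y$;
- from its non-deadlocked perturbator triples, some move has its outcome in $Y$.

Let $Z$ be the set of $(\ell,x,c)$ such that the controller does not guarantee $c$ from $(\ell,x)$.

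**Lemma 4.** $Z$ is the largest trap. Moreover $V=F(V)$, and $X\le F(X)$ implies $X\le V$.

*Proof.* Suppose that a triple of $Z$ violated the trap condition. Then the controller could guarantee its budget by combining the first step with strategies for the outcomes, a contradiction. Conversely, the perturbator can keep a play inside any trap, and such a play exceeds the initial budget. So $Z$ is the largest trap.

We have $c<V_\ell(x)\Rightarrow(\ell,x,c)\in Z\Rightarrow c\le V_\ell(x)$. Since $Z$ is a trap, this gives $V\le F(V)$. If $X\le F(X)$, then $\{(\ell,x,c):c<X_\ell(x)\}$ is a trap, so $X\le V$. As $F$ is monotone, this applies to $X=F(V)$. ∎

The next theorem is recalled for comparison only.

**Theorem 5 (Known results).**

1. Without perturbations, optimal costs are computable for games with one bounded clock and arbitrary integer weights [10].
2. Under the excess semantics with perturbations in a fixed interval $[-\delta,\delta]$, they are computable for one-clock games without negative cycles [8].

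Our results concern the semantics of Definition 2.

**Theorem 6.** For one-clock RPTGs with fractional resets, and already for $K=0$:

1. the strategy problem is undecidable for every fixed rational $\delta\in(0,1)$;
2. the value problem is undecidable for every fixed rational $\delta\in(1/3,1)$.

**Theorem 7.** Consider a one-clock RPTG without fractional resets, and a location $\ell$.

1. There is an $N$ such that $V_\ell$ is $N$-simple for every $\delta\in(0,1)$. It is computable from the numbers of locations, transitions and pieces of target cost functions.
2. The set of $(\delta,x,c)$ with $\mathrm{OptCost}^\delta(\ell,x)\le c$ is semialgebraic and computable. So is the set of $(\delta,x,c)$ for which the controller guarantees $c$ from $(\ell,x)$. In particular, both problems are decidable for rational $\delta$.
3. One can compute finitely many algebraic points of $(0,1)$ such that, on each remaining interval, $\delta\mapsto\mathrm{OptCost}^\delta(\ell,0)$ is constantly $+\infty$, constantly $-\infty$, or a computable rational function over $\mathbb Q$. Its limit as $\delta\to0$ is computable and lies in $\mathbb Q\cup\{\pm\infty\}$.

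**Remark 8.** Both theorems also hold under the conservative semantics, where the whole window must lie in the guard. For Theorem 7, split each controller transition by an urgent location that checks the guard again before the update. For Theorem 6, the only guard at non-urgent locations in our construction is $[0,M/2]$, and it suffices to enlarge $M$.

## 4 Undecidability with Fractional Resets

We reduce from the halting problem for deterministic two-counter machines with both counters initially zero. An instruction is an increment, a decrement with zero test, or *halt*. As in [3, 6, 8], the controller simulates the machine, and its opponent can end the play to punish an error. We use rational prices, since multiplying all prices and target costs by a common denominator preserves comparisons with $0$.

### 4.1 Affine module

With one clock there is nowhere to keep the old clock value while a delay is checked. We use the window instead. One of its ends continues the simulation, and the other leads to a target that checks the delay. Any deviation by the controller makes one of the two ends more expensive.

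Put $\rho=(1+\delta)/(1-\delta)$. We use two properties of a state $(\ell,x_0)$.

- It is *$\varepsilon$-good*, for $\varepsilon\ge0$, if the controller guarantees $|x-x_0|+\varepsilon$ from $(\ell,x)$ for every $x\in[0,1)$.
- It is *costly* if $V_\ell$ is bounded below by a positive constant on a neighbourhood of $x_0$ in $[0,1)$.

**Lemma 9.** Let $\delta$ be rational, and let $\Phi(x)=Rx+q$ with rationals $R>0$ and $q$. Assume that $\delta>1/3$ or $R<(\rho-1)^3/\rho$. For any location $\ell'$ one can construct a module, with an entry location $\ell$, whose exits lead to targets or to $\ell'$. For $x_0\in[0,\frac12]$ and $x_1=\Phi(x_0)$, it has the following properties.

1. If $x_1\in[0,\frac12]$ and $(\ell',x_1)$ is $\varepsilon$-good, then $(\ell,x_0)$ is $\varepsilon$-good.
2. If a strategy guarantees $0$ from $(\ell,x_0)$, then $x_1\in[0,\frac12]$, and one of its plays crosses the module to $(\ell',x_1)$ with accumulated cost $0$.
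3. If $x_1>\frac12$, or if $0<x_1\le\frac12$ and $(\ell',x_1)$ is costly, then $(\ell,x_0)$ is costly.

The proof is in Appendix A.

### 4.2 Complete Reduction

We call $v=2x$ the *code*. To *apply* $v\mapsto Rv+q$ means to pass through the module for $x\mapsto Rx+q/2$. All choices outside modules are made at urgent locations, along transitions with guard $[0,1]$ and no reset. We associate the prime $\pi=2$ with the first counter and $\pi=3$ with the second.

**Lemma 10.** Let $\delta\in(0,1)$ be rational. From a machine one can construct a game in which the controller guarantees $0$ if and only if the machine halts.

*Proof.* Choose a power $P$ of $5$ and a power $Q$ of $7$ such that $3/P$ and $5/Q$ are below $\min(1,(\rho-1)^3/\rho)$. Lemma 9 then provides all the modules used below.

At the location $\mathit{Test}$ the controller may exit at cost $x$. Alternatively, it chooses $i\in\{-4,\dots,Q-1\}$, applies $v\mapsto(5v+i)/Q$, and returns to $\mathit{Test}$. For a rational code $v\in[0,1)$ we make two claims.

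- *If the denominator of $v$ is a power of $5$, the state is $0$-good.* For $v=0$, the controller exits. Otherwise let $v=m/5^a$ with $a\ge1$. There are $Q$ consecutive admissible integers $i$ with $0\le5v+i<Q$. For one of them, $Q$ divides $m+i5^{a-1}$. The new code lies in $[0,1)$, and its denominator divides $5^{a-1}$. We conclude by induction and Lemma 9(1).
- *If the denominator is divisible by $2$ or $3$, no strategy guarantees $0$.* All the maps preserve this property, so the code never becomes $0$ and such a strategy could not exit. Repeated use of Lemma 9(2) would then give it an infinite play.

After $n$ steps, counter values $c_1,c_2$ are represented by $v=2^{c_1}3^{c_2}/P^n\le1$. The game starts from $x=0$ by applying $v\mapsto v/P+1$. The halt instruction is a target of cost $0$. An increment applies $v\mapsto\pi v/P$. At a zero test the controller chooses an answer.

- *Nonzero.* Apply $v\mapsto v/(\pi P)$. The perturbator then chooses between the next instruction and $\mathit{Test}$.
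- *Zero.* The controller also names some $i\in\{1,\dots,\pi-1\}$. The perturbator chooses either to apply $v\mapsto v/P$ and continue, or to apply $v\mapsto(v+i)/(\pi P)$ and enter $\mathit{Test}$.

After a correct answer, with a suitable $i$, the code sent to $\mathit{Test}$ has a power of $5$ as its denominator. After a wrong answer, its denominator is divisible by $\pi$.

If the machine halts, backward induction with Lemma 9(1) shows that the initial state is $0$-good. Conversely, suppose that a strategy guarantees $0$, and follow the play provided by Lemma 9(2). The strategy never gives a wrong answer, because the perturbator could then enter $\mathit{Test}$. The play is finite, so the machine halts. ∎

For the value problem we need errors to cost an amount bounded away from zero. We obtain this from expanding maps, which Lemma 9 supplies when $\delta>1/3$. The encoding and the tests below are adapted from the two-clock reduction of Guilmant, Ouaknine, Vialard and Wuttke [9].

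**Lemma 11.** Let $\delta\in(1/3,1)$ be rational. From a machine one can construct a game whose optimal cost is positive if and only if the machine halts.

*Proof.* For $\Pi\subseteq\{2,3,5\}$, the controller at $\mathit{Test}_\Pi$ may exit at cost $|x-\frac12|$. Alternatively, it applies $v\mapsto pv$ for some $p\in\Pi$ and returns. For $v\in(0,1]$, the state is $0$-good if $1/v$ is a product of primes from $\Pi$, and costly otherwise. This follows from Lemma 9(1) and (3) by induction on $\lfloor\log_2(1/v)\rfloor$.

The configuration after $n$ steps is now represented by $v=2^{-c_1}3^{-c_2}5^{-n}$. The game starts from $x=0$ by applying $v\mapsto v+1$. At every instruction the controller may exit at cost $x$, and at *halt* it must. An increment applies $v\mapsto v/(5\pi)$. At a zero test the controller chooses an answer.

- *Nonzero.* Apply $v\mapsto\pi v/5$. The perturbator continues or enters $\mathit{Test}_{\{2,3,5\}}$.
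- *Zero.* Apply $v\mapsto v/5$. The perturbator continues or enters $\mathit{Test}_{\{2,3,5\}\setminus\{\pi\}}$.

The test state is $0$-good after a correct answer and costly after a wrong one.

Suppose that the machine does not halt. The exit makes its $n$-th configuration $5^{-n}$-good. By Lemma 9(1), the initial state is $5^{-n}$-good for every $n$, so its optimal cost is at most $0$.

Suppose that the machine halts. Its last configuration is costly. At each earlier configuration, all of the controller's finitely many options are costly. For the exit this holds because $v>0$. For the correct step and for a wrong answer it follows from Lemma 9(3), using backward induction and the test respectively. Hence the initial state is costly. ∎

Lemmas 10 and 11 prove Theorem 6.

## 5 Decidability with Ordinary Resets

Fix $\delta\in(0,1)$ and a game without fractional resets. Where [4, 8] eliminate a location of least *price*, we eliminate a location of greatest *optimal cost*. We show that it can be chosen to have a line as its optimal cost on each of boundedly many intervals. The unknown numbers $V_\ell(0)$ enter the argument only as constants, so cycles through resets need no special treatment.

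### 5.1 Classifying the transitions

The guard endpoints, together with $0$ and $2M$, delimit open intervals that we call *regions*.

For every controller transition $e=(\ell,g,r,\ell')$ without reset and every guard endpoint $k>0$, add a non-urgent perturbator location $e^k$ of price $\eta(\ell)$. Its only transition goes to $\ell'$, with guard $[0,k)$ and no reset. The new locations are unreachable from the old ones, so they change no optimal cost. For $z<k$,
$$V_{e^k}(z)=\sup_{z\le w<k}\bigl[\eta(\ell)(w-z)+V_{\ell'}(w)\bigr].$$

Let $J=(a,b)$ lie in a region with right endpoint $k$, and let $A$ be a set of non-target locations. We call $(J,A)$ *$n$-prepared* if every $V_\ell$ is $n$-simple on $[b,2M]$, and every $V_\ell$ with $\ell\notin A$ is $n$-simple on $(a,2M]$.

A transition $e=(\ell,g,r,\ell')$ with $\ell\in A$ is:

- *inner* if it has no reset, $J\subseteq g$, and $\ell'\in A$;
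- *long* if it has no reset, $\ell$ is a non-urgent controller location, $g\subseteq[k,M]$, and $e^k\in A$;
- *known* otherwise.

For a long transition, define $G_e$ like $V_e$, but with the supremum restricted to $z\ge k$. Thus $G_e\le V_e$.

**Lemma 12.** If $(J,A)$ is $n$-prepared, then the functions $V_e$ for known $e$, and $G_e$ for long $e$, are $n'$-simple on $J$, with $n'$ computable from $n$.

*Proof.* By Fourier–Motzkin elimination, it suffices to express them using $n$-simple functions. The function $G_e$ reads $V_{\ell'}$ only on $[k,2M]$.

Let $e$ be known. If it resets the clock, $V_e$ reads a single constant. If $\ell'\notin A$, it reads an $n$-simple function. Otherwise $g$ lies entirely to the left or entirely to the right of the region. If it lies to the left, or if $\ell$ is urgent, there is no move along $e$. If $\ell$ belongs to the perturbator, $V_e$ reads $V_{\ell'}$ only on $[k,2M]$.

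In the remaining case $e^k\notin A$. A window with left end $z<k$ contains all of $[z,k)$. That part contributes $\eta(\ell)(z-x)+V_{e^k}(z)$, and the rest of the window lies in $[k,2M]$. ∎

Call $J$ *clean* if all the functions of Lemma 12 are lines on $J$, and distinct ones do not meet there. By the lemma, a prepared interval can be cut into a computably bounded number of clean ones.

### 5.2 The greatest optimal cost

Let $J=(a,b)$ be clean and $A\neq\emptyset$. Let $\Lambda$ be the set of lines just described. For $\xi\in J$ define
$$h(\xi)=\max_{\ell\in A}\ \limsup_{x\to\xi}V_\ell(x),$$
where $x=\xi$ is allowed in the upper limit. Let $S(\xi)$ be the set of locations attaining the maximum. The function $h$ is upper semicontinuous, and $V_\ell\le h$ for $\ell\in A$. When $h(\xi)$ is finite, put
$$Dh(\xi)=\limsup_{x\downarrow\xi}\frac{h(x)-h(\xi)}{x-\xi}.$$
We call the numbers $-\eta(\ell)$ the *price slopes*.

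**Lemma 13.** Let $a\le a'<\xi<b$, and let $\lambda$ be a line with $\lambda(\xi)=h(\xi)=c>-\infty$. Assume that:

1. every $\mu\in\Lambda$ with $\mu(\xi)\ge c$ satisfies $\mu\ge\lambda$ on $(a',\xi)$;
2. if $c$ is finite, every price slope $\beta$ satisfies $\beta\le\operatorname{slope}(\lambda)$ or $\beta>Dh(\xi)$.

Then $V_\ell\ge\lambda$ on $(a',\xi)$ for every $\ell\in S(\xi)$.

*Proof.* Write $S=S(\xi)$. Let $X$ agree with $V$, except that $X_\ell=\max(V_\ell,\lambda)$ on $(a',\xi)$ for $\ell\in S$. We have $F(X)\ge F(V)=V$. By Lemma 4, it suffices to prove $F(X)_\ell(x)\ge\lambda(x)$ for $\ell\in S$ and $x\in(a',\xi)$.

A location is deadlocked everywhere on $J$ or nowhere on $J$, and the first case is trivial. Call a transition $e$ *high* if $\liminf_n V_e(x_n)\ge c$ for some sequence $x_n\to\xi$. All transitions of a controller location in $S$ are high. A non-deadlocked perturbator location in $S$ has at least one high transition.

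It therefore suffices to show $X_e(x)\ge\lambda(x)$ for each high $e=(\ell,g,r,\ell')$ with $\ell\in S$. Fix its sequence, with all $x_n>x$, and put $\beta=-\eta(\ell)$.

**Case 1: $e$ is known.** Then $V_e\in\Lambda$ and $V_e(\xi)\ge c$. Assumption 1 gives $X_e(x)\ge V_e(x)\ge\lambda(x)$.

**Case 2: $e$ is inner and $\ell$ is urgent.** Then $V_e=V_{\ell'}$ on $J$. So $\ell'\in S$, and $X_e(x)=X_{\ell'}(x)\ge\lambda(x)$.

From now on, $\ell$ is not urgent and $e$ is inner or long.

**Case 3: $c=+\infty$ or $\beta\le\operatorname{slope}(\lambda)$.** In this case
$$\lambda(y)-\beta(y-x)\ge\lambda(x)\qquad\text{for all }y\ge x.\tag{1}$$

If $e$ belongs to the perturbator, every move from $x_n$ is also available from $x$. If $e$ is long, the moves from $x$ are the same as from $x_n$, and their windows are larger. Either way, $V_e(x)\ge V_e(x_n)-\beta(x_n-x)$. Pass to the limit and use (1) with $y=\xi$.

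Now let $e$ be an inner controller transition. A zero delay gives $V_{\ell'}\ge V_e$ on $J$, so $\ell'\in S$. Consider a move $y$ from $x$.

- If $y<\xi$, the choice $z=y$ yields at least $\lambda(x)$ by (1).
- If $y\ge\xi$, put $y_n=\max(y,x_n)$, which is a move from $x_n$. For large $n$ we have $W(x_n,y_n)\subseteq W(x,y)$. Indeed, either $y_n=y$, or $y=\xi$ and the smaller window is the point $x_n$, close to the centre of $W(x,y)$. So the move yields at least $V_e(x_n)-\beta(x_n-x)$, and we conclude as before.

**Case 4: $c$ is finite and $\beta>Dh(\xi)$.** There are $s<\beta$ and $b'\in(\xi,b)$ with $h(z)\le c+s(z-\xi)$ on $[\xi,b']$. Hence
$$h(z)-\beta(z-\xi)\le c-(\beta-s)(z_1-\xi)<c\qquad\text{for }\xi<z_1\le z\le b'.\tag{2}$$

*Suppose that $e$ is an inner controller transition.* For $y$ slightly greater than $\xi$, the windows $W(x_n,y)$ eventually lie in a fixed interval $[z_1,b']$ with $z_1>\xi$. Since $V_{\ell'}\le h$, inequality (2) contradicts the fact that $e$ is high.

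*Suppose that $e$ is an inner perturbator transition.* Fix $z_1\in(\xi,b']$. For large $n$, the moves $y\ge z_1$ from $x_n$ yield at most $V_e(z_1)-\beta(z_1-x_n)$. Since $V_e\le V_\ell\le h$, the limit of this bound is below $c$ by (2). So values approaching at least $c$ come from moves in $[x_n,z_1)$. As $z_1$ can be arbitrarily close to $\xi$, we get $\ell'\in S$. A zero delay then gives $X_e(x)\ge X_{\ell'}(x)\ge\lambda(x)$.

*Suppose that $e$ is long.* Every window from $x_n$ has left end at least $x_n+(1-\delta)(k-x_n)$. For some fixed $z_1\in(\xi,b']$ and all large $n$, we therefore have
$$V_e(x_n)\le\max\bigl\{G_e(x_n),\ V_{e^k}(z_1)-\beta(z_1-x_n)\bigr\}.$$
Since $e^k\in A$, the limit of the second term is below $c$ by (2). Thus $G_e(\xi)\ge c$. Assumption 1 gives $X_e(x)\ge V_e(x)\ge G_e(x)\ge\lambda(x)$. ∎

Let $\mu_1<\dots<\mu_q$ be the finite lines of $\Lambda$, and put $\mu_0=-\infty$ and $\mu_{q+1}=+\infty$. Let $\Sigma$ consist of the price slopes and the slopes of $\mu_1,\dots,\mu_q$.

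**Lemma 14.** Deleting at most $1+(q+1)|\Sigma|$ points cuts $J$ into open intervals on each of which some $V_\ell$ with $\ell\in A$ is a line. This line is infinite or has its slope in $\Sigma$.

*Proof.* If $h(\xi)=+\infty$, Lemma 13 with $\lambda=+\infty$ gives $V_\ell=+\infty$ on $(a,\xi)$ for $\ell\in S(\xi)$. Let $m$ be the supremum of these $\xi$, or $a$ if there is none. Since $A$ is finite, a single location works on all of $(a,m)$. On $(m,b)$ we have $h<\mu_{q+1}$.

We proceed for $j=q,q-1,\dots,0$. At stage $j$, at most one open interval $I$ remains to be treated, and $h<\mu_{j+1}$ on $I$. Put $f=\max(h,\mu_j)$. If $f$ is constantly $-\infty$, we are done. Otherwise we use the following observation.

> $(*)$ Suppose that $\xi\in I$, $h(\xi)>\mu_j(\xi)$, $s\notin\Sigma$ and $Dh(\xi)\le s$. Then there is $s'<s$ such that $h(x)\ge h(\xi)+s'(x-\xi)$ for all $x<\xi$ close to $\xi$.

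To see this, choose $s'<s$ with $[s',s]\cap\Sigma=\emptyset$. Apply Lemma 13 to the line of slope $s'$ through $(\xi,h(\xi))$. Assumption 2 holds by the choice of $s'$. Assumption 1 holds for $a'$ close to $\xi$, because no line of $\Lambda$ passes through this point.

*The function $f$ is finite and convex.* Otherwise there are $x_0<x_1<x_2$ in $I$ and a nonempty open set of slopes $s$ with
$$f(x_1)-sx_1>\max\{f(x_0)-sx_0,\ f(x_2)-sx_2\}.$$
(If $f$ takes the value $-\infty$, choose $x_1$ with $f(x_1)$ finite, use a point of value $-\infty$ as $x_0$ or $x_2$, and take $|s|$ large.) Choose such an $s$ outside $\Sigma$. By upper semicontinuity, $f(x)-sx$ attains its maximum over $[x_0,x_2]$ at an interior point $\xi$.

We have $f(\xi)>\mu_j(\xi)$. Otherwise $\mu_j(x)-sx$ would have a local maximum, which forces $s\in\Sigma$. Hence $h(\xi)=f(\xi)$ and $Dh(\xi)\le s$. Now $(*)$ contradicts maximality.

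*The slopes of $f$ lie in $\Sigma$.* Suppose that $f'(\xi)$ exists and equals $s\notin\Sigma$. Again $f(\xi)>\mu_j(\xi)$, since otherwise $\mu_j$ would be tangent to $f$. Then $(*)$ gives $f'(\xi)\le s'<s$, a contradiction. Being convex, $f$ therefore has at most $|\Sigma|$ affine pieces.

Let $(a',b')$ be a maximal piece, with line $\lambda$. If $h(\xi)=\lambda(\xi)$ at a point $\xi$ of this piece, then Lemma 13 applies. Indeed, $Dh(\xi)\le\operatorname{slope}(\lambda)$, and the lines $\mu_i$ with $i>j$ lie above $\lambda$. A line $\mu_i$ with $i\le j$ that reaches $\lambda$ at $\xi$ must equal $\lambda$. Thus $V_\ell=\lambda$ on $(a',\xi)$ for $\ell\in S(\xi)$.

Let $m'$ be the supremum of these $\xi$, or $a'$ if there is none. A single location equals $\lambda$ on $(a',m')$. If $(m',b')$ is nonempty, then $h<f$ there, so $\lambda=\mu_j$ and $h<\mu_j$. By convexity this happens for at most one piece, and for none when $j=0$. That interval is passed to stage $j-1$.

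Each stage makes at most $|\Sigma|$ cuts. ∎

### 5.3 Computing the optimal cost

*Proof of Theorem 7(1).* We construct computable functions $N_j$ with the following property: if $(J,A)$ is $n$-prepared and $|A|=j$, then every $V_\ell$ is $N_j(n)$-simple on $(a,2M]$. Take $N_0(n)=n$.

For $j>0$, Lemmas 12 and 14 cut $J$ into at most $C(n)$ open intervals, where $C$ depends only on the numbers of locations and transitions. On each such interval $J'$, some $V_\ell$ with $\ell\in A$ is a line, with slope in $\mathbb Q(\delta)$ if it is finite.

Treat these intervals from right to left. If all optimal costs are $n'$-simple to the right of $J'$, with $n'\ge n$, then $(J',A\setminus\{\ell\})$ is $(n'+1)$-prepared. So we obtain $N_j(n)$ by applying the map $n'\mapsto N_{j-1}(n'+1)$ to $n$ a total of $C(n)$ times.

Finally, treat the regions from right to left, each time with $A$ the set of all non-target locations. ∎

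Deciding the strategy problem also requires knowing where the optimal cost is attained. The set $Z_\ell=\{(x,c):(\ell,x,c)\in Z\}$ consists of the points below the graph of $V_\ell$ and some of the points on it. Call such a set *$n$-simple* if its function is $n$-simple, with pieces chosen so that the set contains all or none of the graph of each piece.

**Lemma 15.** Every $Z_\ell$ is $N'$-simple, where $N'$ is computable from the same data as $N$.

The proof is in Appendix B.

*Proof of Theorem 7(2).* Consider sets of triples of the shape given by Lemma 15, with arbitrary real slopes allowed. Each is described by boundedly many real parameters and finitely many discrete choices. Being a trap is a first-order property of these parameters and $\delta$.

By Lemmas 4 and 15, a triple lies in $Z$ exactly when it lies in some trap of this shape. This defines $Z$ over $(\mathbb R,+,\cdot,<)$, with $\delta$ as a free variable. It also defines $V_\ell(x)=\sup\{c:(\ell,x,c)\in Z\}$. Apply Tarski's quantifier elimination. ∎

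*Proof of Theorem 7(3).* Write $u(\delta)=\mathrm{OptCost}^\delta(\ell,0)$. Fix $\delta$, and in the formula above fix the slopes to be those of $Z$. The formula still defines $Z$, and all its atoms are now linear over $\mathbb Q(\delta)$. Fourier–Motzkin elimination gives $u(\delta)\in\mathbb Q(\delta)\cup\{\pm\infty\}$.

The finite part of the graph of $u$ is semialgebraic and has empty interior. It therefore lies in the zero set of a nonzero polynomial $p$ over $\mathbb Q$. If $\delta$ is transcendental and $u(\delta)=R(\delta)$ with $R\in\mathbb Q(T)$, then $p(T,R(T))=0$ identically. Only finitely many $R$ satisfy this equation.

So finitely many of the semialgebraic sets $\{\delta:u(\delta)=R(\delta)\}$, with $R\in\mathbb Q(T)\cup\{\pm\infty\}$, cover all transcendental $\delta$. They then cover all but finitely many algebraic points. Such a cover can be found by enumeration, and the limit at $0$ is read from its first interval. ∎

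## 6 Conclusion and Future Work

For the one-clock games of Definition 1, proportional perturbations separate the two kinds of reset. With ordinary resets, optimal costs and the existence of strategies can be determined for all $\delta\in(0,1)$ at once. With fractional resets, the strategy problem is undecidable for every rational $\delta\in(0,1)$, and so is the value problem when $\delta>1/3$.

Several questions remain. Our bound on the number of pieces comes from nested iteration and gives no useful complexity estimate. It also does not cover prices on transitions. With fractional resets, we leave open the value problem for $\delta\le1/3$, and both problems for games without negative cycles.

## Appendix A: Proof of Lemma 9

**Windows.** A controller window from $x$ has the form $[x+u,\,x+\rho u]$ with $u\ge0$. Let $\varphi$ be an affine map whose slope $m$ lies in $(0,1-1/\rho)$ or in $(1-\rho,0)$. Define
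$$\begin{aligned}u(x)&=\varphi(x)-x,&\psi(x)&=x+\rho u(x)&&\text{if }m>0,\\ u(x)&=(\varphi(x)-x)/\rho,&\psi(x)&=x+u(x)&&\text{if }m<0.\end{aligned}$$
The window for $u=u(x)$ has ends $\varphi(x)$ and $\psi(x)$. By the restrictions on $m$, its left end is strictly increasing in $x$ and its right end is strictly decreasing.

Replacing $u(x)$ by $u(x)+\Delta$ moves both ends in the same direction. The ends become $\varphi(x+\tau)$ and $\psi(x-\omega\tau)$, where $\tau$ is a fixed nonzero multiple of $\Delta$ and $\omega>0$. Both constants depend only on $m$ and $\rho$. The window is then
$$\{z:\ \varphi^{-1}(z)\ge x+\tau,\ \ \psi^{-1}(z)\ge x-\omega\tau\}.\tag{3}$$
We identify a move with its parameter $\tau$, and put $\theta(m)=2\omega/(2\omega+1)<1$.

**Slopes.** Choose $n\ge3$ and rationals $m_1\in(0,1-1/\rho)$ and $m_2,\dots,m_n\in(1-\rho,0)$ such that
$$\prod_i m_i=R,\qquad \prod_i\theta(m_i)|m_i|\le1.$$

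If $\delta\le1/3$, then $R<(\rho-1)^3/\rho<1$. Take $n=3$, with $m_2=m_3$ close to $1-\rho$ and $m_1=R/m_2^2$.

If $\delta>1/3$, then $\rho-1>1$. Take $m_1<R$, write $R/m_1$ as a product of rationals in $(1,\rho-1)$, and negate these factors. Then append enough factors $-1$ to make the sign correct and the second product at most $1$.

Put $\gamma_n=1$ and $\gamma_{i-1}=\theta(m_i)|m_i|\gamma_i$, so that $\gamma_0\le1$.

**Prices.** Choose rationals $\kappa_i\ge2|m_i|\gamma_i$ with $\sum_i\kappa_i(1/m_i-1)=0$. This is possible because the first term is positive and the others are negative. Define
$$b_n=0,\qquad b_{i-1}=b_i+\kappa_i(1/m_i-1),\qquad p_i=-b_i-\kappa_i/m_i=-b_{i-1}-\kappa_i.$$
Then $b_0=0$ and all $b_i\le0$. Hence $p_1<0$, and $p_i>0$ for $i\ge2$.

We can therefore choose positive rationals $t_i$ such that $\sum_ip_it_i=0$ and $k=\sum_it_i-q$ is a positive integer. By scaling, all the $t_i$ can be made as large as needed.

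Let $\varphi_i$ have slope $m_i$ and map $t_1+\dots+t_{i-1}$ to $t_1+\dots+t_i$. Let $u_i,\psi_i,\omega_i$ be as above. The composite $\varphi_n\circ\dots\circ\varphi_1$ is $x\mapsto k+\Phi(x)$.

Define affine functions $B_i$ and $C_i$ by $B_n=0$ and
$$B_{i-1}(x)=p_i(\varphi_i(x)-x)+B_i(\varphi_i(x))=p_i(\psi_i(x)-x)+C_i(\psi_i(x)).$$
The slope of $B_i$ is $b_i$. Since $b_0=0$ and $B_0(0)=\sum_ip_it_i=0$, we have $B_0=0$. As $B_{i-1}(x)+p_ix$ has slope $-\kappa_i$, for all $x$ and $z$ we get
$$\begin{aligned}p_i(z-x)+B_i(z)&=B_{i-1}(x)+\kappa_i\bigl(x-\varphi_i^{-1}(z)\bigr),\\ p_i(z-x)+C_i(z)&=B_{i-1}(x)+\kappa_i\bigl(x-\psi_i^{-1}(z)\bigr).\end{aligned}\tag{4}$$

**The module.** Put $D_0=[0,1]$ and $D_n=[k,k+1)$. For $0<i<n$, let $D_i$ be the smallest closed interval with integer endpoints that contains $\varphi_i\circ\dots\circ\varphi_1([0,1])$ in its interior.

Stage $i$ has a non-urgent controller location $s_i$ of price $p_i$ and an urgent perturbator location $s_i'$. With $M$ even, its transitions go:

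- from $s_i$ to $s_i'$, with guard $[0,M/2]$;
- from $s_i'$ to a target of cost $\max(B_i,C_i)$, with guard $[0,M]$;
- from $s_i'$ to $s_{i+1}$, with guard $D_i$.

The entry is $\ell=s_1$. In stage $n$, the last transition goes to $\ell'$ and carries a fractional reset, the only reset of the module. The target cost of stage $n$ is replaced by $\max\{C_n(z),\operatorname{dist}(z-k,[0,\frac12])\}$.

Write $a_0=x_0$ and $a_i=\varphi_i(a_{i-1})$, so that $a_n=k+x_1$.

**Property 1.** We show by downward induction that from $(s_i,x)$, with $x\in D_{i-1}$, the controller guarantees
$$B_{i-1}(x)+\gamma_{i-1}|x-a_{i-1}|+\varepsilon.$$
For $i=1$ this is the required property.

From $(s_i',z)$ the controller guarantees $\max\{C_i(z),\,B_i(z)+\gamma_i|z-a_i|+\varepsilon\}$. This holds by induction for $i<n$, and by the hypotheses on $x_1$ for $i=n$.

Put $d=|x-a_{i-1}|$ and $\nu=\gamma_i|m_i|\le\kappa_i/2$. The controller plays the $\tau\ge0$ given by $\kappa_i\tau=\nu d/(\omega_i+\frac12)$. For $z$ in the window, (3) gives $\zeta=\varphi_i^{-1}(z)\ge x+\tau$. By (3) and (4), the total cost exceeds $B_{i-1}(x)$ by at most
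$$\max\{\kappa_i\omega_i\tau,\ \kappa_i(x-\zeta)+\nu(\zeta-x+d)\}+\varepsilon\ \le\ \max\{\kappa_i\omega_i\tau,\ \nu d-\kappa_i\tau/2\}+\varepsilon\ =\ \gamma_{i-1}d+\varepsilon.$$

It remains to check that this move is legal. The lengths of the $D_i$, and hence $\tau$ and $\Delta$, have computable bounds independent of the $t_i$. On $D_{i-1}$, the function $u_i$ is at least $t_i/\rho$ minus another such bound. So the delay is non-negative once the $t_i$ are large enough. The guard then holds for all sufficiently large $M$.

**Property 2.** Suppose that a strategy guarantees $B_{i-1}(a_{i-1})$ from $(s_i,a_{i-1})$ and plays $\tau$. The perturbator can choose either end of the window and go to the target. By (4), this exceeds the budget by at least $\max\{\kappa_i\omega_i\tau,-\kappa_i\tau\}$. Hence $\tau=0$.

The perturbator may then choose $z=a_i$, which leaves the budget $B_i(a_i)$, and for $i<n$ continue to $s_{i+1}$. In this way a play reaches $(s_n',k+x_1)$ with accumulated cost $0$. The last target forces $x_1\in[0,\frac12]$, and the other transition leads to $(\ell',x_1)$.

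**Property 3.** Put $w_i=V_{s_i'}-B_i$, which is non-negative. The hypothesis implies that $w_n$ is bounded below by a positive constant near $a_n$.

Suppose that $w_i\ge\alpha>0$ near $a_i$. The two ends of the window give
$$V_{s_i}(x)-B_{i-1}(x)\ \ge\ \inf_\tau\ \max\bigl\{\kappa_i\omega_i\tau,\ -\kappa_i\tau+w_i(\varphi_i(x+\tau))\bigr\},$$
where $\tau$ ranges over the legal moves. There is $\tau_0>0$ such that the second term is at least $\alpha/2$ whenever $|\tau|\le\tau_0$ and $|x-a_{i-1}|\le\tau_0$. If $|\tau|>\tau_0$, one of the two terms is at least $\kappa_i\min(1,\omega_i)\tau_0$.

So $V_{s_i}-B_{i-1}$ is bounded below by a positive constant near $a_{i-1}$. For $i>1$ the same follows for $w_{i-1}$, because $a_{i-1}$ is interior to $D_{i-1}$. For $i=1$ it says that $(\ell,x_0)$ is costly. ∎

## Appendix B: Proof of Lemma 15

We repeat the induction of Section 5.3, with "prepared" now referring to the sets $Z_\ell$. We must cut a prepared interval into boundedly many parts, on each of which some $Z_\ell$ with $\ell\in A$ is $0$-simple.

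For a controller transition $e$, let $Z_e$ be the set of $(x,c)$ from which every move along $e$ has an outcome in $Z$. For a perturbator transition, replace "every" by "some". For long $e$, define $Z_e'$ in the same way, counting only outcomes with $z\ge k$. These sets consist of the points below the graphs of $V_e$ and $G_e$ respectively, together with some points on the graphs.

The proof of Lemma 12 also bounds the number of pieces of $Z_e$ for known $e$, and of $Z'_e$ for long $e$. In its last case we use that $(e^k,z,c)\in Z$, for $z<k$, holds exactly when some move from this triple has its outcome in $Z$. This is so because $Z$ is the largest trap.

Together with Theorem 7(1), this lets us cut the interval into boundedly many parts $(a,b)$ such that on each part:

- all these sets are $0$-simple;
- every $V_\ell$ with $\ell\in A$ is a line;
- any two of the lines involved are equal or disjoint.

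Let $\lambda$ be the highest of the lines $V_\ell$ with $\ell\in A$. If $\lambda$ is infinite, the corresponding $Z_\ell$ is $0$-simple. Otherwise fix $\xi\in(a,b)$ and put $S=\{\ell\in A:(\ell,\xi,\lambda(\xi))\in Z\}$. We claim that
$$Y=Z\cup\{(\ell,x,c):\ \ell\in S,\ a<x<\xi,\ c\le\lambda(x)\}$$
is a trap.

The set $Y$ is downward closed in $c$. So it suffices to take $\ell\in S$ and $e=(\ell,g,r,\ell')$ with $(\xi,\lambda(\xi))\in Z_e$, and to check the trap condition along $e$ at $(\ell,x,\lambda(x))$ for $a<x<\xi$. Put $\beta=-\eta(\ell)$. The cases are those of Lemma 13.

1. *$e$ is known.* Membership in $Z_e$ is constant along $\lambda$.

2. *$e$ is inner and $\ell$ is urgent.* Then $\ell'\in S$, so the outcome is in $Y$.

3. *Neither case applies, and $\beta\le\operatorname{slope}(\lambda)$.* A move $y\ge\xi$ is available from both $x$ and $\xi$. From $x$ its window is at least as large, and the resulting budgets are no greater. So an outcome in $Z$ from $\xi$ gives one from $x$. This leaves the moves $y<\xi$ along an inner controller transition. There a zero delay at $\xi$ shows that $\ell'\in S$, and the choice $z=y$ gives an outcome in $Y$.

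4. *Neither case applies, and $\beta>\operatorname{slope}(\lambda)$.* Waiting from $\xi$ until $z_1\in(\xi,b)$ leaves a budget strictly greater than $\lambda(z_1)$. This exceeds the optimal cost at $z_1$ of every location in $A$.
   - An inner controller transition is impossible, since a small positive delay would have no outcome in $Z$.
   - For an inner perturbator transition, $V_e(z_1)\le\lambda(z_1)$ shows that no outcome with $z\ge z_1$ is in $Z$. As $z_1$ is arbitrary, the outcome in $Z$ has $z=\xi$. Hence $\ell'\in S$, and a zero delay from $x$ stays in $Y$.
   - For a long transition, take $z_1$ to the left of all windows from $\xi$. Then $V_{e^k}(z_1)\le\lambda(z_1)$ shows that no outcome with $z<k$ is in $Z$. Thus $(\xi,\lambda(\xi))\in Z_e'$, and membership in $Z_e'$ is constant along $\lambda$.

So $Y$ is a trap, and $Y\subseteq Z$ by Lemma 4. For a location $\ell\in A$ with $V_\ell=\lambda$, the set of $\xi$ with $(\ell,\xi,\lambda(\xi))\in Z$ is therefore an initial segment of $(a,b)$. One further cut makes $Z_\ell$ $0$-simple on each side, as required. ∎
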